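\documentclass[aps,pra,twocolumn,groupedaddress]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Qg}{Q_{\mathrm{glob}}}
\newcommand{\Ql}{Q_{\mathrm{loc}}}

\begin{document}

\title{The Cost of Depth in Noisy Black-Box Quantum Kernels:\\ Global versus Local Depolarizing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum kernel methods are expected to fail once the encoding has too many noisy layers, but the known arguments cover only restricted procedures. We determine how the cost grows with depth for arbitrary algorithms, in the following model. The $L\ge2$ layers of an $N$-qubit encoding are black boxes, each call to a layer is followed by depolarizing noise of known rate $p\le1/2$, and a noiseless quantum processor may act between calls. Under global noise, estimating a kernel entry takes $(1-p)^{-L}$ calls in the worst case, up to factors polynomial in $L$ and $1/p$, until the cost saturates at $2^{\Theta(N)}$. Under local noise it takes $\exp\Theta(pN\min\{L,\log(1/p)\})$ calls, provided that $pN$ exceeds a constant multiple of $\log L$. In this range the exponent stops growing after about $\log(1/p)$ layers. For small fixed $p$ and polynomial depth beyond order $N\log(1/p)$, global noise is therefore exponentially more costly than local noise of the same rate, contrary to a common heuristic. The upper bounds come from a procedure that corrects Pauli errors following an unknown unitary. The lower bounds come from a conservation law for copies of unknown states.
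\end{abstract}

\maketitle

\section{Introduction}
\subsection{Background}
A quantum kernel method maps each input to a quantum state, estimates the overlaps of these states, and passes them to a classical learner \cite{Havlicek,Schuld}. With ideal circuits, such methods outperform all efficient classical learners on certain tasks, under a cryptographic assumption \cite{LAT}. On a real device every layer of the encoding adds noise, so one needs to know how deep an encoding can be used.

Wang, Qi, Wang, Liu and Dong \cite{Source} studied this question for $L$ layers, each followed by global depolarizing noise of rate $p$. They showed that ridge regression with a fixed regularizer and $n$ training samples approaches a constant predictor when $n(1-p)^{2L}$ is small. They left the other side of this threshold open. They also argued informally that global noise is milder than local noise of the same rate, so that failure in the first model should imply failure in the second.

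Two questions remain. \textit{Is the exponential cost of depth forced by the noise, or only by the estimator? And which kind of noise is worse?}

If the gates are known and a fault-tolerant computer is available, the encoding can be recompiled and the noise removed \cite{AB}. The questions have content when a layer cannot be opened up, for example when it is the evolution of an analog device or of an unknown sample. We study this setting and place no restriction on what the learner does between layers.

\subsection{Related work}
Noisy kernels were analyzed under global noise and finite sampling in \cite{Wang2021}, and under local Pauli noise in \cite{Thanasilp}. With exact expectation values, global noise can be absorbed into the regularization constant \cite{Xu}. The intrinsic cost of noise must therefore be measured in uses of the device. Shot counts for training and inference are studied in \cite{Gentinetta,GilFuster}. These works take the circuit that evaluates the kernel as given, whereas we optimize over all ways of using its layers.

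Probabilistic error cancellation removes local noise at cost $e^{O(pNL)}$ \cite{Temme}. Costs exponential in the depth are unavoidable for broad classes of mitigation protocols \cite{Takagi,Tsubouchi,Quek}, and related limits hold for circuits without fresh qubits \cite{ABIN,Chen}. None of these bounds allows a noiseless processor between the layers. For known gates, recent work shows that noisy circuits without fresh qubits can even factor integers \cite{Factoring}. That construction needs the description of the circuit.

Noisy oracles can destroy quantum speedups for search and collision finding \cite{RS,Rosmanis,HLS}, and local noise can destroy exponential advantages in learning from experiments \cite{CGK}. Closest to our upper bound are methods that suppress the errors of a black box: error filtration and superposed mitigation \cite{Gisin,Lee,Miguel}, virtual channel purification \cite{VCP}, and state purification \cite{Childs}. They discard or reweight faulty runs, so their cost generally multiplies from layer to layer. Our procedure identifies the error and undoes it. We know of no earlier matching bounds on the cost of depth in either noise model when the processing is unrestricted.

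We use several known ideas. The encoding resembles the $W$-state code of \cite{Faist}, and the reason it hides the data from the noise is that of the convex-split lemma \cite{ADJ}. The decoder uses sample-based Hamiltonian simulation \cite{LMR,Kimmel}. The lower bound uses oracles that exchange two states, as in \cite{GZ}, a recording argument in the style of \cite{Zhandry}, and the adversary method in a form that counts query weight \cite{Ambainis,BY}.

\subsection{Our Contributions}
We determine the number of calls needed to estimate a kernel entry, in both noise models.

For global noise the cost of depth is real. Every algorithm pays $(1-p)^{-L}$ until the dimension of the state space takes over, and one algorithm pays only polynomially more (Theorem~\ref{thm:global}). Similar lower bounds hold for predicting one label, even from exponentially many training samples (Corollary~\ref{cor:predict}).

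For local noise, the exponent $pNL$ of error mitigation can be lowered to order $pN\log(1/p)$, and this order is optimal for deep encodings (Theorem~\ref{thm:local}, in the range stated there). The same method protects any algorithm that makes uncontrolled queries to an unknown unitary (Corollary~\ref{cor:ft}).

As a consequence, the ranking of the two noise models reverses at depth $\Theta(N\log(1/p))$ for small fixed $p$ (Corollary~\ref{cor:cross}). This does not contradict the theorems of \cite{Source}. It shows that the informal transfer from global to local noise fails for general learners.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} states the results and the two lemmas behind them. Section~\ref{sec:compare} compares the noise models, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Preliminaries and Framework}\label{sec:prelim}
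\subsection{Quantum kernels}
Let $D=2^N$. An encoding of depth $L$ assigns to each input $x$ arbitrary $N$-qubit unitaries $U_1(x),\dots,U_L(x)$, called its layers. The encoded state and the kernel are
\begin{align*}
\ket{\varphi(x)}&=U_L(x)\cdots U_1(x)\ket{0}^{\otimes N},\\
\mathcal K(x,x')&=|\langle\varphi(x)|\varphi(x')\rangle|^2 .
\end{align*}

\subsection{Noisy black-box layers}
The learner does not know the layers. A \emph{call} applies a chosen layer to an $N$-qubit register and then applies a noise channel to that register. The two channels of interest are
\begin{align*}
\mathcal N_{\rm glob}(\rho)&=(1-p)\rho+p\,\Tr(\rho)\,I/D,\\
\mathcal N_{\rm loc}&=\mathcal D_p^{\otimes N},
\end{align*}
where $\mathcal D_p(\rho)=(1-p)\rho+p\Tr(\rho)I/2$ acts on one qubit. The learner knows the channel. Between calls it may apply any noiseless operation to any number of qubits.

Let $\Qg$ and $\Ql$ be the least numbers of calls with which an algorithm, for every encoding of depth $L$, estimates $\mathcal K(x,x')$ to within $1/10$ with probability at least $2/3$.

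Our upper bounds use only uncontrolled calls to the layers themselves. Our lower bounds also allow inverse layers, layers controlled by a noiseless qubit, and superpositions over the choice of input and layer. In each of these cases the noise follows the call and acts on the $N$-qubit register only.

\subsection{Pauli noise}
Both channels have the form $\mathcal N(\rho)=\sum_a\pi(a)E_a\rho E_a$. Here $E_a$ runs over the Hermitian Pauli operators, and the identity $E_0$ is the most likely error. For an invertible Pauli channel write
\begin{equation}\label{eq:Gamma}
\mathcal N^{-1}(\rho)=\sum_a\gamma_aE_a\rho E_a,\qquad \Gamma=\sum_a|\gamma_a| .
\end{equation}
Inverting the two channels directly gives $\Gamma\le(1+p)/(1-p)$ for global noise, and the $N$th power of this bound for local noise. For $p\le1/2$ these are at most $3$ and $e^{3pN}$.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. The constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

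\section{Main Results}\label{sec:main}
\begin{theorem}\label{thm:global}
For $0<p\le1/2$ and $L\ge2$,
\begin{align*}
\Qg&\ge\frac{c\,p}{L}\,\min\{(1-p)^{-L},\,D^{1/3}\},\\
\Qg&\le C L^{6}\min\{(1-p)^{-L},\,D^{8}\}.
\end{align*}
\end{theorem}

For fixed $p$ and a budget of $Q\le D^{1/4}$ calls, the usable depth is thus $\log Q/\log\frac1{1-p}$ to leading order. This is twice the threshold of \cite{Source}, with the number of calls in place of the number of samples. No use of entanglement, adaptivity or error correction increases it further.

\begin{theorem}\label{thm:local}
There is a constant $C_0$ such that, for $0<p\le1/2$, $L\ge2$ and $pN\ge C_0\ln L$,
\[
\ln\Ql=\Theta\big(pN\min\{L,\ \ln(1/p)\}\big).
\]
\end{theorem}

For fixed $p$, the theorem covers depths up to an exponential in $N$. Beyond $\ln(1/p)$ layers the exponent has the order of the entropy of the errors in a \emph{single} call.

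Both upper bounds rest on the following lemma.

\begin{lemma}\label{lem:gadget}
Let $\mathcal N$ be a known invertible Pauli channel whose most likely error is the identity. Let $\mathcal A$ be a set of $M$ errors that contains the identity and has probability $q$, and let $0<\delta<1$. There is a procedure, independent of the unitary $U$, that makes
\[
O\big(M^4\Gamma^2q^{-2}\delta^{-5}\big)
\]
noisy calls to $U$ and is within $\delta$, in diamond norm, of the following channel. With probability $q$, apply $U$ to the input and report success. Otherwise, discard the input and report failure.
\end{lemma}

The input may be unknown and entangled with other systems. The procedure makes many calls on halves of maximally entangled states, and substitutes the data for one of them at a position held in superposition. The entangled states record which errors occurred. If the error at the position of the data lies in $\mathcal A$, then that position cannot be told from the many others with the same error. The decoder exploits this to undo the error and erase the position.

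Both lower bounds rest on the fact that the environment receives a fingerprint of the basis state in the register. Split the register into a \emph{tag} and an \emph{index}, and let $d$ be the dimension of the index.

\begin{definition}\label{def:leaky}
A channel is \emph{$(q,M)$-leaky} if it can be realized as follows. First, an isometry appends a record to the index,
\begin{equation}\label{eq:record}
\ket i\mapsto\ket i\otimes\sum_w\sqrt{\pi_w}\,\ket w\ket{e_i^w},
\end{equation}
where $(\pi_w)$ is a probability distribution and the $\ket{e_i^w}$ are unit vectors. Then a channel that may depend on the type $w$ acts on the register, and the record is discarded. Types of total probability at least $1-q$ must be \emph{strong}, which means that
\[
\frac1d\sum_i\proj{e_i^w}\le\frac IM .
\]
\end{definition}

\begin{lemma}\label{lem:lower}
Let there be $S\ge2$ inputs and $L\ge2$ layers. Suppose that the tag has dimension greater than $SL$ and that the noise is $(q,M)$-leaky with $0<q<1$. For each labelling $y$ of the inputs by signs there is a random encoding with $\ket{\varphi(x)}=\ket{\psi_{y(x)}}$, where $\ket{\psi_+}\perp\ket{\psi_-}$, that has the following property. If an algorithm makes at most
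\[
c\,\min\Big\{\frac{1-q}{q^{L-1}},\ \Big(\frac{(1-q)^2M}{L^2}\Big)^{1/3}\Big\}
\]
calls, then changing one label changes its output distribution by at most $1/10$ in total variation distance.
\end{lemma}

In this encoding, each layer converts one unknown state into the next. Copies of these states behave like particles. Calls move them between neighboring levels, and they are created only by the first layer. A particle whose fingerprint has leaked can no longer be moved. At most a fraction $q$ of the net current therefore survives each level, however the calls are arranged.

The lemma also limits prediction.

\begin{corollary}\label{cor:predict}
Let $0<p\le1/2$, $L\ge2$ and $10nL<2^{\lfloor N/2\rfloor}$. There is a family of binary classification problems, each solvable from one example and one noiseless kernel evaluation, with the following property. A learner that uses $n$ examples and has expected test error below $0.4$ on every member needs at least
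\[
(cp/L)\min\{(1-p)^{-L},D^{1/6}\}
\]
calls under global noise. Under local noise with $pN\ge C_0\ln L$, it needs $\exp\Omega(pN\min\{L,\ln(1/p)\})$ calls. The count includes training and the prediction of one label.
\end{corollary}

The upper bound is not specific to kernels.

\begin{corollary}\label{cor:ft}
Consider an algorithm that makes $T$ uncontrolled queries to $N$-qubit unitaries. Under local noise of rate $p\le1/2$, its output can be reproduced to within trace distance $1/10$ with
\begin{enumerate}
\item[(a)] $\exp O(pN\ln(1/p))$ calls, if $pN\ge3\ln(20T)$;
\item[(b)] $\mathrm{poly}(N)$ calls, if $T=\mathrm{poly}(N)$ and $p\le N^{-1-\beta}$ for a fixed $\beta>0$.
\end{enumerate}
\end{corollary}

In case (b) the expected number of errors in $T$ calls can be any polynomial in $N$, and error cancellation would then have exponential cost.

\section{Comparison of the Noise Models}\label{sec:compare}
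A call is free of errors with probability about $1-p$ under global noise, but only $(1-3p/4)^N$ under local noise. This observation underlies the heuristic of \cite{Source}, and it gives the right ranking for shallow encodings. For deep encodings, what matters is whether the errors can be identified.

\begin{corollary}\label{cor:cross}
There are constants $p_0,c_1,c_2>0$ such that, for every fixed $p\le p_0$ and all large $N$,
\begin{align*}
\Ql&\ge\Qg^2&&\text{if }\ 2\le L\le c_1N\ln(1/p),\\
\Qg&\ge\Ql^2&&\text{if }\ c_2N\ln(1/p)\le L\le N^2 .
\end{align*}
At $L=\lceil N/p\rceil$, we have $\Qg\ge2^{N/3}/\mathrm{poly}(N)$ and $\Ql\le2^{O(p\ln(1/p))N}$.
\end{corollary}

The gap is larger when the models are matched by their error probability per call. Local noise of rate $1/N$ and global noise of rate $1/2$ both corrupt about half of the calls.

\begin{corollary}\label{cor:weak}
Let $L=N$. Global noise of rate $1/2$ gives $\Qg=2^{\Theta(N)}$. Local noise of rate $1/N$ gives
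\[
\Ql=N^{\Theta(\log N/\log\log N)} .
\]
\end{corollary}

\section{Conclusion}\label{sec:concl}
For black-box layers, global noise imposes an exponential cost in the depth that no processing can remove before the dimension bound is reached. Local errors can be corrected without knowing the layers, at a cost governed by their entropy per call.

The results have limits. We count calls, not the gates of the processor. The upper bounds require known Pauli noise that acts after the layer, and they do not correct errors that occur before or inside it. The lower bounds use general $N$-qubit unitaries, so they do not apply to layers known to be shallow circuits. We have not determined the constant in Theorem~\ref{thm:local}, or the exact power of $D$ at which the cost in Theorem~\ref{thm:global} saturates.

\onecolumngrid
\appendix

\section{Technical Lemmas}
We use the standard Chernoff bounds.

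\begin{lemma}\label{lem:chernoff}
Let $W$ be binomial. If $\mathbb EW\le\mu$, then $\Pr[W\ge2\mu]\le e^{-\mu/3}$. If $\mathbb EW=\mu$, then $\Pr[W\le\mu/2]\le e^{-\mu/8}$.
\end{lemma}

Let $\ket\Phi$ be the maximally entangled state of two $N$-qubit registers. Put $\ket{\Phi_U}=(U\otimes I)\ket\Phi$ and $\Omega_U=\proj{\Phi_U}$. Pauli operators applied to such a pair always act on its first half. One call on half of $\ket\Phi$ produces $\rho_U=\sum_a\pi(a)E_a\Omega_UE_a$. By Eq.~\eqref{eq:Gamma}, $\Omega_U=\sum_a\gamma_aE_a\rho_UE_a$. The next lemma applies the method of \cite{LMR,Kimmel} to this identity.

\begin{lemma}\label{lem:dme}
Let $H=\sum_{s=1}^k(X_s\Omega_UY_s+\mathrm{h.c.})$, where $\Omega_U$ acts on a fixed subsystem and $X_s,Y_s$ are known operators of norm at most one. For $|\theta|\le\pi$ and $0<\delta<1$, the unitary $e^{-i\theta H}$ can be implemented to within $\delta$ in diamond norm with $O(k^2\Gamma^2/\delta)$ calls. For any set $\mathcal B$ of $k$ errors, the projector $\sum_{b\in\mathcal B}E_b\Omega_UE_b$ can be measured at the same cost.
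\end{lemma}

\begin{proof}
Add a register $R$ in the state $\rho_U$, and let $F$ swap $R$ with the subsystem on which $\Omega_U$ acts. The operator
\[
G=\sum_{s,a}\gamma_a\big(X_s\,E_a^RFE_a^R\,Y_s+\mathrm{h.c.}\big)
\]
is known and Hermitian, and $\|G\|\le2k\Gamma$. Since $\Tr_R[F(I\otimes\sigma)]=\sigma$ for every $\sigma$, we have $\Tr_R[G(I\otimes\rho_U)]=H$. In particular $\|H\|\le\|G\|$.

Apply $e^{-itG}$ and discard $R$. This channel agrees with conjugation by $e^{-itH}$ to first order in $t$. By Taylor's theorem the two differ by at most $4t^2\|G\|^2$ in diamond norm. Repeating $r$ times with $t=\theta/r$ gives error at most $16\theta^2k^2\Gamma^2/r$.

To measure a projector $\Pi$ of the stated form, prepare a qubit in $\ket+$, evolve under $\proj1\otimes\Pi$ for time $\pi$, and measure the qubit in the basis $\ket\pm$.
\end{proof}

\section{Proof of Lemma~\ref{lem:gadget}}
Set $m=\lceil CM/(q\delta^2)\rceil$. We use $m$ \emph{slots}, each a pair of $N$-qubit registers, and a position register with basis $\ket1,\dots,\ket m$. The vectors $\ket{[a]}=E_a\ket{\Phi_U}$ form an orthonormal basis of a slot. For a string $\mathbf a=(a_1,\dots,a_m)$, write $\ket{[\mathbf a]}$ for the product state of the slots. Write $\mathbf a^{j\to b}$ for the string with $a_j$ replaced by $b$.

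Let $\ket\psi$ be the joint state of the data register and an arbitrary reference, and put $\ket\phi=U\ket\psi$. We first describe the procedure with exact operations that depend on $\Omega_U$, and simulate those operations at the end.

\emph{Step 1: one clean pair.}
Prepare $m$ copies of $\rho_U$ and measure $\Omega_U$ on each. Keep one copy that passes, which is then in the state $\ket{[0]}$. Since $\pi(0)\ge q/M$, all copies fail with probability at most $e^{-mq/M}\le e^{-C/\delta^2}$.

\emph{Step 2: the calls.}
Prepare each slot in $\ket\Phi$ and the position register in the uniform superposition. Controlled on the position $j$, swap the data with the first half of slot $j$. Make one call on the first half of every slot, and undo the swap.

In branch $j$, slot $j$ is now back in $\ket\Phi$. Controlled on $j$, exchange it with the clean pair of Step 1. The extra pair then holds $\ket\Phi$ in every branch and can be discarded.

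Condition on the errors $\mathbf a$ of the $m$ calls, which are independent with law $\pi$. The state is
\[
\frac1{\sqrt m}\sum_{j=1}^m\ket j\,\ket{[\mathbf a^{j\to0}]}\,E_{a_j}\ket\phi .
\]

\emph{Step 3: locating the correctable errors.}
On every slot, measure $\sum_{b\in\mathcal A}E_b\Omega_UE_b$. Let $Z$ be the set of slots that pass, and let $Z_{\mathbf a}=\{j:a_j\in\mathcal A\}$. Because $0\in\mathcal A$, branch $j$ gives the outcome $Z_{\mathbf a}\cup\{j\}$. There are two cases.

With probability $|Z_{\mathbf a}|/m$ the outcome is $Z=Z_{\mathbf a}$. We call this outcome good. The state is then
\[
\ket s=\frac1{\sqrt{|Z|}}\sum_{j\in Z}\ket j\,\ket{[\mathbf a^{j\to0}]}\,E_{a_j}\ket\phi .
\]
Averaged over $\mathbf a$, the probability of a good outcome is exactly $q$.

Otherwise $Z=Z_{\mathbf a}\cup\{j\}$ for some $j\notin Z_{\mathbf a}$, and the state is $\ket{s'}=\ket j\ket{[\mathbf a^{j\to0}]}E_{a_j}\ket\phi$.

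\emph{Step 4: correction.}
Let $\ket u$ be the uniform superposition of the positions in $Z$. Define
\[
K=\proj u\ \sum_{j=1}^m\proj j\otimes\sum_{b\in\mathcal A}(E_b\Omega_U)^{\mathrm{slot}\ j}\otimes E_b^{\mathrm{data}} .
\]
Add a flag qubit in $\ket0$ and evolve for time $\pi/2$ under $H=\ket1\bra0\otimes K+\ket0\bra1\otimes K^\dagger$. Measure the flag. On outcome $1$, report success and output the data register. On outcome $0$, report failure.

For a good outcome, put $\ket t=\ket u\ket{[\mathbf a]}\ket\phi$. We have $\Omega_UE_b\ket{[a_j]}=\delta_{b,a_j}\ket{[0]}$, and $a_j\in\mathcal A$ for all $j\in Z$. Hence $K^\dagger\ket t=\ket s$. In the other direction,
\[
K\ket s=\frac{\ket u}{|Z|}\sum_{j\in Z}\sum_{b\in\mathcal A}\ket{[\mathbf a^{j\to b}]}\,E_bE_{a_j}\ket\phi=\ket t+\ket e ,
\]
where the terms with $b=a_j$ give $\ket t$. The remaining strings $\mathbf a^{j\to b}$ are all distinct, so $\|e\|^2\le M/|Z|$.

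The vector $\ket{v_\theta}=\cos\theta\,\ket0\ket s-i\sin\theta\,\ket1\ket t$ therefore satisfies $\|(i\partial_\theta-H)v_\theta\|\le\|e\|$. By Duhamel's formula, the state at time $\pi/2$ is within $\frac\pi2\sqrt{M/|Z|}$ of $-i\ket1\ket t$. In that vector the flag reports success, and the data and reference are in the state $\ket\phi$.

For any other outcome, $\|Ks'\|=\sqrt{M/|Z|}$. The state then stays within $\frac\pi2\sqrt{M/|Z|}$ of $\ket0\ket{s'}$, in which the flag reports failure.

In both cases $|Z|\ge(|Z_{\mathbf a}|+1)/2$. The variable $|Z_{\mathbf a}|$ is binomial with parameters $m$ and $q$, so $\mathbb E[1/(|Z_{\mathbf a}|+1)]\le1/(qm)$. By Jensen's inequality, the average error is $O(\sqrt{M/(qm)})$. For large $C$, this error and the failure of Step 1 together contribute at most $\delta/2$ to the diamond distance.

\emph{Simulation.}
The procedure uses $2m$ measurements of the type in Lemma~\ref{lem:dme}, each with $k\le M$, and one evolution under $H$. Let $Y$ swap slots $1$ and $j$, controlled on the position $j$. Then
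\[
K=\sum_{b\in\mathcal A}\proj u\,Y\,(E_b^{\mathrm{slot}\ 1}\otimes E_b^{\mathrm{data}})\ \Omega_U^{\mathrm{slot}\ 1}\ Y ,
\]
so Lemma~\ref{lem:dme} applies to $H$ with $k=M$. Simulate each of these $2m+1$ operations to within $\delta/(6m)$. This adds error at most $\delta/2$. The total number of calls is $O(m^2M^2\Gamma^2/\delta)=O(M^4\Gamma^2q^{-2}\delta^{-5})$. \qed

\section{Proof of Lemma~\ref{lem:lower}}
\subsection{The encoding}
Consider a root $o$ at level $0$, vertices $(x,l)$ at levels $l=1,\dots,L-1$, and two vertices $+$ and $-$ at level $L$. There are at most $SL+1$ vertices. Give them distinct tags, with the zero tag for the root. Put $\ket{\psi_o}=\ket0^{\otimes N}$, and for $v\ne o$ put
\[
\ket{\psi_v}=\frac1{\sqrt d}\sum_iz_{v,i}\ket{v,i},
\]
where the $z_{v,i}$ are independent and uniform on the unit circle.

The input $x$ is assigned the path $o,(x,1),\dots,(x,L-1),y(x)$. If the $l$th edge of this path joins $u$ and $v$, set
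\[
U_l(x)=I-(\ket{\psi_u}-\ket{\psi_v})(\bra{\psi_u}-\bra{\psi_v}).
\]
This unitary exchanges $\ket{\psi_u}$ and $\ket{\psi_v}$ and is its own inverse. Hence $\ket{\varphi(x)}=\ket{\psi_{y(x)}}$.

Suppose that the algorithm makes $Q$ calls. A control register selects either an edge or the identity, possibly in superposition. The operators that describe a call are block diagonal in this register, so norm bounds for a single edge also hold for a general call. Purify all operations and keep the records \eqref{eq:record}. Later operations may read the types but do not otherwise touch the records.

A strong type satisfies $1/M\ge\|\frac1d\sum_i\proj{e_i^w}\|\ge1/d$, so $M\le d$. By the bound assumed on $Q$, we may also suppose that $Q\le M$.

\subsection{Recording the random phases}
Regard the state as a vector-valued function of $z$, and expand it in the monomials $\prod z_{v,i}^{k_{v,i}}$ with integer exponents. These monomials form an orthonormal basis of an auxiliary space. Tracing out that space averages over $z$. Let $\mathcal F$ be the subspace in which all $k_{v,i}\ge0$. The initial state lies in $\mathcal F$, with $k=0$.

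Multiplication by $z_{v,i}$ raises $k_{v,i}$ by one and preserves $\mathcal F$. For $v\ne o$, the map
\[
B_v=\frac1{\sqrt d}\sum_iz_{v,i}\ket{v,i}
\]
is therefore an isometry from $\mathcal F$ into $\mathbb C^D\otimes\mathcal F$. Put $B_o=\ket{\psi_o}$. These isometries have mutually orthogonal ranges. Adjoints are taken within $\mathcal F$, so $B_v^\dagger$ lowers an exponent and deletes the terms in which that exponent is zero. Define the modified layer
\[
\widetilde U=I-(B_u-B_v)(B_u-B_v)^\dagger .
\]
It is unitary on $\mathbb C^D\otimes\mathcal F$. It exchanges the ranges of $B_u$ and $B_v$ and fixes their orthogonal complement.

On $\mathbb C^D\otimes\mathcal F$, the operator $\bra{\psi_v}-B_v^\dagger$ consists of the terms that lower some $k_{v,i}$ from $0$ to $-1$. The negative exponent identifies $i$, so distinct basis vectors have orthogonal images. This operator thus has norm at most $d^{-1/2}$. It follows that $U$ and $\widetilde U$ differ by at most $2\sqrt2/\sqrt d$ on $\mathbb C^D\otimes\mathcal F$. Replacing all layers by their modified versions changes the final vector by at most
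\begin{equation}\label{eq:hybrid}
3Q/\sqrt d .
\end{equation}
From now on we analyze the modified process, which stays in $\mathcal F$.

\subsection{The conservation law}
For $1\le l\le L$, let $C_l=\sum_{v\text{ at level }l}B_vB_v^\dagger$. This projector tests whether the register holds a particle of level $l$. Let $I_l$ be the sum over all calls of $\langle C_l\rangle$ just before the layer. Let $O_l$ be the same sum taken just after the layer and before the noise. We claim that
\begin{equation}\label{eq:loss}
I_l\le qO_l+\eta,\qquad \eta=9Q^{3/2}M^{-1/2}.
\end{equation}

For call number $s$, let $P_{s,i}=\sum_{w\text{ strong}}\proj w\otimes\proj{e_i^w}$ act on its record. At any time, let $G_i=I-\prod_s(I-P_{s,i})$, where $s$ runs over the records created so far. For fixed $i$ the $P_{s,i}$ commute. Thus $G_i$ is a projector, $G_i\le\sum_sP_{s,i}$, and
\begin{equation}\label{eq:rare}
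\frac1d\sum_iG_i\le\frac QM=:\epsilon^2 .
\end{equation}
The number of particles at level $l$ whose fingerprints have not leaked is the observable
\[
\Lambda_l=\sum_{v\text{ at level }l}\ \sum_ik_{v,i}\,(I-G_i)\ \ge0 .
\]
Its expectation is initially zero. It can change only during a layer or when a record is created. To follow these changes, define the projectors
\[
T_l=\sum_{v\text{ at level }l}\ \sum_i\proj{v,i}\,(I-G_i),\qquad
T_l^+=\sum_{v\text{ at level }l}\ \sum_i\mathbf 1[k_{v,i}\ge1]\,\proj{v,i}\,(I-G_i).
\]
For $v$ at level $l$,
\[
(I-T_l)B_v=(I-T_l^+)B_v=\frac1{\sqrt d}\sum_iz_{v,i}\ket{v,i}\,G_i .
\]
By Eq.~\eqref{eq:rare}, this operator has norm at most $\epsilon$. Different vertices have different tags, so $\|(I-T)C_l\|\le\epsilon$ for $T=T_l$ and for $T=T_l^+$. Writing $T$ in blocks with respect to $C_l$ gives, in both cases,
\begin{equation}\label{eq:blocks}
\big\|T-C_l-(I-C_l)T(I-C_l)\big\|\le3\epsilon .
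\end{equation}

\emph{Effect of a layer.}
For all vertices $u$ and $v\neq o$, we have $(k_{v,i}-\proj{v,i})B_u=B_uk_{v,i}$. Hence $\widetilde U$ commutes with $k_{v,i}-\proj{v,i}$. It also commutes with $G_i$, and therefore with $\Lambda_l-T_l$.

The operator $(I-C_l)T_l(I-C_l)$ annihilates the range of every $B_u$. For $u$ at level $l$ this is due to the factor $I-C_l$, and for other $u$ it is due to the tag. So this operator commutes with $\widetilde U$ as well. By Eq.~\eqref{eq:blocks}, the layer increases $\langle\Lambda_l\rangle$ by at most
\[
\langle C_l\rangle_{\rm after}-\langle C_l\rangle_{\rm before}+6\epsilon .
\]

\emph{Effect of a record.}
Let $V$ be the isometry \eqref{eq:record} of call $s$. It is diagonal in the index, and
\[
V^\dagger P_{s,i}V=\sum_{i'}\proj{i'}\sum_{w\text{ strong}}\pi_w|\langle e_i^w|e_{i'}^w\rangle|^2\ \ge\ (1-q)\proj{v,i}
\]
for every tag $v$. Creating the record multiplies $I-G_i$ by $I-P_{s,i}$. Since $k_{v,i}\ge\mathbf 1[k_{v,i}\ge1]$ on $\mathcal F$, this lowers $\langle\Lambda_l\rangle$ by at least $(1-q)\langle T_l^+\rangle_{\rm after}$. By Eq.~\eqref{eq:blocks}, that amount is at least $(1-q)\langle C_l\rangle_{\rm after}-3\epsilon$.

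Summing both effects over the calls gives $0\le qO_l-I_l+9Q\epsilon$, which is Eq.~\eqref{eq:loss}.

\subsection{Decay of the current}
Let $f_l$ be the total weight, summed over calls, of the event that an $l$th edge is selected and the register lies in the range of $B_u$, where $u$ is the endpoint of that edge at level $l-1$. Define $b_l$ in the same way with the endpoint at level $l$. These are the forward and backward currents through level $l$. Put $f_{L+1}=b_{L+1}=0$.

A particle that is not at an endpoint of the selected edge is unchanged. If $r_l\ge0$ is the total weight of such particles at level $l$, then
\[
I_l=f_{l+1}+b_l+r_l,\qquad O_l=f_l+b_{l+1}+r_l .
\]
Put $g_l=f_l-qb_l$. Equation~\eqref{eq:loss} gives
\[
g_{l+1}\le qf_l-b_l+\eta\le qg_l+\eta .
\]
Since $g_1\le Q$, we obtain $g_L\le q^{L-1}Q+(L-1)\eta$. At the last level, Eq.~\eqref{eq:loss} gives
\[
(1-q)O_L\le O_L-I_L+\eta=f_L-b_L+\eta\le g_L+\eta .
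\]
Using $f_L\le O_L$ and $I_L\le O_L+\eta$, we conclude that for every labelling
\begin{equation}\label{eq:weight}
f_L+I_L\le W:=\frac{3\,(q^{L-1}Q+L\eta)}{1-q}.
\end{equation}

\subsection{Indistinguishability}
Take two labellings that differ only at $x$, and let $\ket{\xi^+}$ and $\ket{\xi^-}$ be the states of the two modified processes. Let $\Delta$ project onto the event that the last layer of $x$ is selected and the register lies in the span of the ranges of $B_{(x,L-1)}$, $B_+$ and $B_-$.

The two call unitaries commute with $\Delta$ and agree on its kernel. All other operations are the same isometry in both processes. So one call changes $\langle\xi^+|\xi^-\rangle$ by at most
\[
2\|\Delta\xi^+\|\,\|\Delta\xi^-\|\le\|\Delta\xi^+\|^2+\|\Delta\xi^-\|^2 ,
\]
and nothing else changes it. In each process, the sum of $\|\Delta\xi\|^2$ over the calls is at most $f_L+I_L$. By Eq.~\eqref{eq:weight}, the final vectors satisfy $|1-\langle\xi^+|\xi^-\rangle|\le2W$, and hence $\|\xi^+-\xi^-\|\le2\sqrt W$.

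Together with Eq.~\eqref{eq:hybrid}, this shows that the true output distributions differ by at most $2\sqrt W+6Q/\sqrt d$. Under the assumed bound on $Q$ we have $W\le3(c+9c^{3/2})$. Since $M\le d$, we also have $Q/\sqrt d\le c$. The distance is at most $1/10$ for small $c$. \qed

\section{Proof of Theorems~\ref{thm:global} and \ref{thm:local}}
\subsection{Upper bounds}
\begin{lemma}\label{lem:estimate}
Under the assumptions of Lemma~\ref{lem:gadget}, a kernel entry can be estimated to within $\varepsilon\in(0,1)$, with probability at least $2/3$, using $O(M^4\Gamma^2L^6\varepsilon^{-7}q^{-L-7})$ calls.
\end{lemma}

\begin{proof}
Starting from $\ket0^{\otimes N}$, apply Lemma~\ref{lem:gadget} to the layers in turn, with $\delta=q\varepsilon/(100L)$. Restart after any failure. The success branch for layer $l$ is within $\delta$, in diamond norm, of $q$ times conjugation by $U_l(x)$. The unnormalized output of a complete run therefore differs from $q^L\proj{\varphi(x)}$, in trace norm, by at most
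\[
(q+\delta)^L-q^L\le q^L\varepsilon/50 .
\]
So a run succeeds with probability at least $q^L/2$, and its output is then within $\varepsilon/20$ of $\proj{\varphi(x)}$ in trace norm.

Swap tests on $O(\varepsilon^{-2})$ independent pairs of outputs for $x$ and $x'$ give the estimate with probability at least $5/6$. By Markov's inequality, $O(\varepsilon^{-2}q^{-L})$ runs supply these pairs with probability at least $5/6$. Each run costs $O(LM^4\Gamma^2q^{-2}\delta^{-5})$ calls.
\end{proof}

For global noise, $\Gamma\le3$. Taking $\mathcal A=\{0\}$ gives $M=1$ and $q\ge1-p$. Taking all Pauli errors gives $M=D^2$ and $q=1$. These two choices prove the upper bound of Theorem~\ref{thm:global}.

For local noise, $\Gamma\le e^{3pN}$. Taking $\mathcal A=\{0\}$ gives $q=(1-3p/4)^N\ge e^{-2pN}$, and so $\ln\Ql=O(pNL)$. Alternatively, take all errors of weight at most $2pN$. The weight is binomial with mean $3pN/4$, so Lemma~\ref{lem:chernoff} gives
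\begin{equation}\label{eq:typical}
1-q\le e^{-pN/3},\qquad M\le\sum_{k\le2pN}\binom Nk3^k\le\Big(\frac{3e}{2p}\Big)^{2pN}.
\end{equation}
If $C_0\ge6$, then $1-q\le1/(2L)$. Hence $q^{-L-7}=O(1)$ and $L^6\le e^{pN}$, which gives $\ln\Ql=O(pN\ln(1/p))$. This proves the upper bound of Theorem~\ref{thm:local}.

\subsection{Lower bounds}
Apply Lemma~\ref{lem:lower} with two inputs $x,x'$ and a tag of $\lceil\log_2(2L+1)\rceil$ qubits. Changing $y(x)$ switches $\mathcal K(x,x')$ between $0$ and $1$. A valid estimator changes its output distribution by at least $1/3$ under this switch, so it must exceed the number of calls in the lemma. It remains to find $q$ and $M$.

\emph{Global noise.}
Use two types. With probability $p$, record the index, $\ket{e_i^1}=\ket i$, and then replace the register by $I/D$. Otherwise do nothing. The channel is thus $(1-p,d)$-leaky, with $d\ge D/(5L)$. Lemma~\ref{lem:lower} gives
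\[
\Qg\ge c\min\big\{p(1-p)^{1-L},\ (p^2D/5L^3)^{1/3}\big\},
\]
which implies the lower bound of Theorem~\ref{thm:global}. If the tag does not fit in $N$ qubits, the claimed bound is below one for small $c$, and at least one call is always needed.

\emph{Local noise.}
Put $r=p/4$. The channel $\mathcal D_p$ equals a phase flip of probability $r$, followed by the Pauli map that multiplies $X$ and $Y$ by $\lambda=(1-p)/(1-p/2)$ and multiplies $Z$ by $1-p$. In the second map, the errors $X$ and $Y$ each have probability $p/4$. The error $Z$ has probability $(2-p-2\lambda)/4$, which is nonnegative because $(2-p)(1-p/2)\ge2(1-p)$. So the second map is a channel.

Let the index consist of $N'$ qubits. The phase flips on these qubits are realized by Eq.~\eqref{eq:record}, where the type $w$ is binomial with parameters $N'$ and $r$, and
\[
\ket{e_i^w}=\binom{N'}w^{-1/2}\sum_{a\in\{0,1\}^{N'},\ |a|=w}(-1)^{a\cdot i}\ket a .
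\]
The average of $\proj{e_i^w}$ over $i$ is a projector divided by $\binom{N'}w$. For every integer $1\le w_0\le N'/2$, local noise is therefore $(q,M)$-leaky with
\begin{equation}\label{eq:localleak}
M=\binom{N'}{w_0},\qquad\text{for any } q\ge1-\Pr[w_0\le w\le N'/2].
\end{equation}

For large $C_0$ we have $N'\ge N/2$. Then $\mu=rN'\ge pN/8\ge(C_0/8)\ln L$ is large, and $N'/2\ge4\mu$. Take $w_0=\lceil\mu/2\rceil\le\mu$. By Lemma~\ref{lem:chernoff},
\[
\Pr[w<w_0]+\Pr[w>N'/2]\le e^{-\mu/8}+e^{-\mu/3}\le e^{-\mu/16},
\]
so we may take $q=e^{-\mu/16}\le1/2$. Also $M\ge(N'/w_0)^{w_0}\ge r^{-\mu/2}$. Lemma~\ref{lem:lower} now gives
\[
\Ql\ge c\min\big\{e^{\mu(L-1)/16},\ r^{-\mu/6}/L\big\}.
\]
For $L\ge2$ and large $C_0$, this is $\exp\Omega(pN\min\{L,\ln(1/p)\})$. \qed

\section{Proof of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:predict}]
Use Lemma~\ref{lem:lower} with $S=10n$ inputs and a tag of $\lfloor N/2\rfloor$ qubits. Take the uniform distribution on the inputs and independent uniform labels. The label of $x$ is the expectation of $\proj{\psi_+}-\proj{\psi_-}$ in $\ket{\varphi(x)}$. Moreover $\mathcal K(x,x')=\mathbf 1[y(x)=y(x')]$, so one example and one kernel evaluation determine any label.

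A test input is absent from the training set with probability at least $0.9$. Condition on such an input, on the training set and on all other labels. If the number of calls is within the bound of Lemma~\ref{lem:lower}, the prediction is wrong with probability at least $0.45$. The average test error is then at least $0.405$, and the same holds for some member of the family. The estimates of the previous appendix apply with $d\ge\sqrt D$ and $N'\ge N/2$, and give the stated bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ft}]
Replace each query by the procedure of Lemma~\ref{lem:gadget}, with $\delta=1/(20T)$ and a set $\mathcal A$ for which $1-q\le1/(20T)$. The total error is at most $1/10$, and the number of calls is $O(T^6M^4\Gamma^2)$.

For (a), use the set in Eq.~\eqref{eq:typical} and the bound $T\le e^{pN/3}$. For (b), the error weight exceeds $w$ with probability at most $(pN)^{w+1}\le N^{-\beta(w+1)}$. A constant $w$ therefore suffices, and then $M\le(3N+1)^w$ and $\Gamma=O(1)$.
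\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cross}]
For fixed $p$ and large $N$, Theorem~\ref{thm:local} applies to all $2\le L\le N^2$. Let $\alpha$ and $\alpha'$ be its lower and upper constants, and put $X=pN\ln(1/p)$.

Theorem~\ref{thm:global} gives $\ln\Qg\le2pL+O(\ln N)$. With $c_1=\alpha/8$, this is at most $\frac\alpha2pN\min\{L,\ln(1/p)\}$ for $2\le L\le c_1N\ln(1/p)$ and large $N$. This proves the first inequality.

Theorem~\ref{thm:global} also gives $\ln\Qg\ge\min\{pL,\frac13N\ln2\}-O(\ln N)$. Take $c_2=3\alpha'$, and choose $p_0$ so that $3\alpha'p\ln(1/p)\le\frac13\ln2$ for all $p\le p_0$. For $c_2N\ln(1/p)\le L\le N^2$ and large $N$, we obtain
\[
\ln\Qg\ge3\alpha'X-O(\ln N)\ge2\alpha'X\ge2\ln\Ql .
\]
The bounds at $L=\lceil N/p\rceil$ follow by substitution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
The global bound is Theorem~\ref{thm:global}. For local noise of rate $1/N$ we have $\Gamma=O(1)$, and the error weight exceeds $w$ with probability at most $1/(w+1)!$. This is at most $1/(2N)$ for some $w=O(\log N/\log\log N)$. Lemma~\ref{lem:estimate} with $M\le(3N+1)^w$ gives the upper bound.

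For the lower bound, use Eq.~\eqref{eq:localleak} with $N'\ge N/2$, $r=1/(4N)$ and $w_0=\lfloor\ln N/(4\ln\ln N)\rfloor$. For large $N$,
\[
\Pr[w=w_0]\ge\Big(\frac{rN'}{w_0}\Big)^{w_0}(1-r)^{N'}\ge\tfrac34(8w_0)^{-w_0}\ge N^{-1/2}.
\]
We may therefore take $q=1-N^{-1/2}$ and $M\ge(N/2w_0)^{w_0}$. With $L=N$, the first term in Lemma~\ref{lem:lower} is $e^{\Omega(\sqrt N)}$ and the second is $N^{\Omega(\log N/\log\log N)}$.
\end{proof}

\end{document}
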